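\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}
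\newcommand{\asto}{\stackrel{a.s.}{\longrightarrow}}
\DeclareMathOperator{\sgn}{sgn}

\title{Consistency of conditional depth through one dimensional projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chowdhury and Chaudhuri proved that the sample conditional halfspace, spatial and projection depths are uniformly consistent when the covariate lies in a metric space. We give one short proof for all three depths. In each case, the uniform distance between two depth functions is bounded by the largest distance between their one dimensional profiles. Compactness of the unit sphere then reduces the theorem to the convergence of distribution functions and medians on the line. No empirical process theory is used. The proof yields almost sure convergence, needs no densities and removes one of the two conditions on the weights. We also give a short derivation of the consistency of the conditional central regions.
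\end{abstract}

\section{Introduction} \label{sec:1}
Depth functions rank the points of $\R^p$ by their centrality in a distribution. Three standard ones are the halfspace depth \citep{tukey,dg}, the spatial depth \citep{vz,serfling} and the projection depth \citep{zs,zuo03}. \citet{cc} carried them over to nonparametric regression with a multivariate response and a covariate in a metric space. Their main theorem, Theorem 3.1, says that each of the three conditional depths is estimated consistently, uniformly over $\R^p$, by the depth of a locally weighted empirical measure. Their results on central regions, spread and skewness all take this conclusion as a hypothesis.

The original proof treats the depths separately. For the halfspace depth, it adapts Vapnik--Chervonenkis (VC) theory to weighted observations that are not identically distributed. For the spatial depth, it adapts a VC-subgraph argument of \citet{kolt}. For the projection depth, it uses VC theory once more, inverts the projected distribution functions uniformly in the direction, and then deals separately with a large ball and its complement.

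The unconditional literature is divided in the same way. Uniform convergence of the halfspace depth under weak convergence \citep{ngoh} rests on the uniformity theorems of \citet{rao} and \citet{bt}; see \citet{mn} for a recent use of this route. For the projection depth, \citet{zuo03} assumed that the directional location and scale converge uniformly, and \citet{bny} studied a regularized version in Hilbert spaces. For the spatial depth, the shortest argument we know is that of \citet{gyk}, for i.i.d.\ samples. They pass to signs of random projections through Sheppard's formula, the power series of the arcsine and products of positive semidefinite kernels. Symmetrization and L\'evy's inequality then give a dimension free rate.

In this article, we replace the three arguments by one. Each depth is obtained by evaluating a univariate profile in every direction and combining the values by an operation that does not increase uniform distances. For the halfspace and the projection depths, the operation is an infimum. For the spatial depth, it is one minus the norm of an average over the sphere. Thus the unbounded variable $\by\in\R^p$ is replaced by a real variable, for which uniformity is elementary, and a direction, which ranges over a compact set. The only probabilistic estimate left is Hoeffding's inequality for one fixed test function.

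The depths and the central regions are defined in Section~\ref{sec:2}. The results are stated in Section~\ref{sec:3}, where we also identify the ingredients taken from earlier work. Section~\ref{sec:4} contains some remarks. The theorems are proved in Section~\ref{sec:5} from three lemmas, whose proofs are given in Appendix~\ref{app}.

\section{Conditional depths and their central regions} \label{sec:2}
Let $(\bX,\bY),(\bX_1,\bY_1),(\bX_2,\bY_2),\ldots$ be i.i.d., with $\bY\in\R^p$ and $\bX$ in a complete separable metric space $(\mathcal C,d)$. Write $\mu(\cdot\,|\,\bz)$ for the conditional law of $\bY$ given $\bX=\bz$, and fix $\bx\in\mathcal C$. The weights $W_{i,n}=W_{i,n}(\bx)$, $1\le i\le n$, are nonnegative measurable functions of $\bX_1,\ldots,\bX_n$ with sum one. Kernel weights and nearest neighbor weights are the usual examples. We suppress $\bx$ and put
\[
\mu=\mu(\cdot\,|\,\bx),\qquad \mu_n(B)=\sum_{i=1}^n W_{i,n}\,\I(\bY_i\in B).
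\]

If $\bZ$ has law $\nu$ on $\R^p$ and $\bu$ is a unit vector, $\nu^{\bu}$ denotes the law of $\bu^t\bZ$. If $T$ has law $Q$ on $\R$, then $m(Q)$ denotes a median of $T$, that is, a number $m$ with $\PP[T\le m]\ge1/2$ and $\PP[T\ge m]\ge1/2$. Further, $s(Q)$ denotes a median of $|T-m(Q)|$. When there are several medians, any rule may be used to select one. The halfspace, spatial and projection depths of $\by$ in $\nu$ are
\begin{align*}
\rho_{\mathrm H}(\by;\nu)&=\inf_{\|\bu\|=1}\nu(\{\bv\,|\,\bu^t\bv\ge\bu^t\by\}),\\
\rho_{\mathrm S}(\by;\nu)&=1-\left\|\int S(\by-\bv)\,\nu(\mathrm d\bv)\right\|,\\
\rho_{\mathrm P}(\by;\nu)&=\left[1+\sup_{\|\bu\|=1}\frac{|\bu^t\by-m(\nu^{\bu})|}{s(\nu^{\bu})}\right]^{-1}.
\end{align*}
Here $S(\bw)=\bw/\|\bw\|$ for $\bw\ne\mathbf 0$ and $S(\mathbf 0)=\mathbf 0$. We read $0/0$ as $0$ and $a/0$ as $\infty$ for $a>0$; nothing below depends on this convention. For a depth $\rho$, the conditional depth is $\rho(\cdot\,;\mu)$ and its estimate is $\rho(\cdot\,;\mu_n)$.

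The trimmed regions are $D(\beta)=\{\by\,|\,\rho(\by;\mu)\ge\beta\}$ and $D_n(\beta)=\{\by\,|\,\rho(\by;\mu_n)\ge\beta\}$. For $0<r<1$, put
\[
\alpha(r)=\sup\{\beta\,|\,\mu(D(\beta))\ge r\},\qquad
\alpha_n(r)=\sup\{\beta\,|\,\mu_n(D_n(\beta))\ge r\}.
\]
The conditional $100r\%$ central region is $D(\alpha(r))$, and it is estimated by $D_n(\alpha_n(r))$. We write $A^\delta$ for the open $\delta$-neighborhood of a set $A$, and $d_H(A,B)=\inf\{\delta\,|\,A\subseteq B^\delta,\ B\subseteq A^\delta\}$ for the Hausdorff distance.

\section{Asymptotic consistency of the depths and the regions} \label{sec:3}
Call the law of a real random variable $T$ \emph{regular} if it has no atoms, $T$ has a unique median $m$, and $|T-m|$ has a unique median. Our conditions are as follows.
\begin{enumerate}[label=(B\arabic*), ref=(B\arabic*)]
\item \label{b1}
$(\log n)\sum_{i=1}^n W_{i,n}^2\asto0$, and $\sum_{i=1}^n W_{i,n}\I(d(\bx,\bX_i)\ge\delta)\asto0$ for every $\delta>0$.
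\item \label{b2}
$\mu(\cdot\,|\,\bz)\wto\mu$ as $\bz\to\bx$.
\item \label{b3}
$\mu^{\bu}$ is regular for every unit vector $\bu$.
\end{enumerate}

\begin{theorem} \label{thm1}
Let $\rho$ be $\rho_{\mathrm H}$, $\rho_{\mathrm S}$ or $\rho_{\mathrm P}$, and assume \ref{b3}.

(a) If $\nu_n$ are probability measures with $\nu_n\wto\mu$, then $\rho(\cdot\,;\nu_n)\to\rho(\cdot\,;\mu)$ uniformly on $\R^p$.

(b) Under \ref{b1} and \ref{b2},
\[
\sup_{\by\in\R^p}|\rho(\by;\mu_n)-\rho(\by;\mu)|\longrightarrow0
\]
almost surely and in probability as $n\to\infty$.
\end{theorem}

Part (b) contains Theorem 3.1 of \citet{cc}. That theorem asserts convergence in probability under their conditions (A1)--(A3), when $\mu(\cdot\,|\,\bz)$ has a continuous positive density, depending continuously on $\bz$, for all $\bz$ in a neighborhood of $\bx$. Our \ref{b1} is part of their (A1), and \ref{b2} is their (A3). If $\mu$ has a positive density, then the distribution function $F$ of $\mu^{\bu}$ is continuous and strictly increasing, and so is $a\mapsto F(m+a)-F(m-a)$ on $[0,\infty)$. Hence \ref{b3} holds. Their second condition on the weights, (A2), is not needed.

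Several ingredients of the proof are known. The halfspace case of our basic inequality, Lemma~\ref{lem2}, is (6.6) in \citet{dg}, and the halfspace case of part (a) is in \citet{ngoh}. The comparison of spatial signs with signs of projections appears in \citet{gyk}. In place of their quadratic inequality we use the classical linear identity \eqref{eq:sign}, whose Gaussian form is familiar in one-bit compressed sensing \citep{pv}. Testing uniformity along a convergent sequence of directions is also a standard device; for location and scale functionals, see \citet[Section 3.1]{zuo06}. Lemma~\ref{lem1} combines the decomposition used in Lemma 8.1 of \citet{cc} with the countability argument of \citet{vara}. Our contribution is the common form of the three depths, which lets a single compactness argument settle all of them on the whole of $\R^p$.

We turn to the central regions. Here $\rho$ may be any depth that is Borel measurable in $\by$ and takes values in $[0,1]$. Put $\rho^*=\sup_{\by}\rho(\by;\mu)$.
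\begin{enumerate}[label=(B\arabic*), ref=(B\arabic*), start=4]
\item \label{b4}
$\mu(\{\by\,|\,\rho(\by;\mu)=\beta\})=0$ for every $\beta$.
\item \label{b5}
$\mu(\{\by\,|\,\beta_1\le\rho(\by;\mu)\le\beta_2\})>0$ whenever $0\le\beta_1<\beta_2\le\rho^*$.
\item \label{b6}
$\rho(\cdot\,;\mu)$ is continuous and vanishes at infinity.
\item \label{b7}
For $0<\beta<\rho^*$, $D(\beta)$ is the closure of $\{\by\,|\,\rho(\by;\mu)>\beta\}$.
\end{enumerate}
These are conditions (A4)--(A7) of \citet{cc}.

\begin{theorem} \label{thm2}
Assume \ref{b4} and \ref{b5}. Suppose that $\mu_n\wto\mu$ almost surely and that $\sup_{\by}|\rho(\by;\mu_n)-\rho(\by;\mu)|\pto0$. Let $0<r<1$.

(a) If every $D(\beta)$ has a $\mu$-null boundary, which is the case when $\rho(\cdot\,;\mu)$ is continuous, then for every $\epsilon>0$,
\begin{equation} \label{eq:sandwich}
\PP\big[D(\alpha(r)+\epsilon)\subseteq D_n(\alpha_n(r))\subseteq D(\alpha(r)-\epsilon)\big]\to1 .
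\end{equation}

(b) If \ref{b6} and \ref{b7} hold, then $d_H(D_n(\alpha_n(r)),D(\alpha(r)))\pto0$.
\end{theorem}

This is Theorem 3.2 of \citet{cc}, except that the boundary condition in (a) is not stated there. It is used tacitly in the proof of their Lemma 8.4, where $\mu_n(D(\beta))\to\mu(D(\beta))$ is inferred from weak convergence. An example in Section~\ref{sec:4} shows that it cannot be omitted for an arbitrary $\rho$. In the setting of Theorem~\ref{thm1} it holds automatically.

\begin{corollary} \label{cor}
For $\rho_{\mathrm H}$, $\rho_{\mathrm S}$ and $\rho_{\mathrm P}$, conditions \ref{b1}--\ref{b5} imply \eqref{eq:sandwich}, and conditions \ref{b1}--\ref{b7} imply the conclusion of Theorem~\ref{thm2}(b).
\end{corollary}

For unconditional depths, the passage from uniform convergence to convergence of regions goes back to \citet{hw} and \citet{zs}, and it is treated systematically by \citet{dyck}. Our proof of Theorem~\ref{thm2} is a condensed form of their inclusion argument, in which one event controls both the level $\alpha_n(r)$ and the region.

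\section{Concluding remarks} \label{sec:4}
The compactness argument gives no rate of convergence. Lemma~\ref{lem2}, however, is quantitative and holds for arbitrary laws $\nu$ and $\lambda$. For the spatial depth it gives
\[
\sup_{\by}|\rho_{\mathrm S}(\by;\nu)-\rho_{\mathrm S}(\by;\lambda)|\le2\sup_H|\nu(H)-\lambda(H)|,
\]
where $H$ ranges over the closed halfspaces. So any rate for halfspaces passes to the spatial depth.

To see why Theorem~\ref{thm2}(a) needs a condition on the boundaries, let $\bX$ be uniform on $\mathcal C=[0,1]$, $\bx=0$ and $\bY=(N,\bX)$, where $N$ is standard normal and independent of $\bX$. Take $\mu(\cdot\,|\,z)$ to be the law of $(N,z)$, and give equal weights to the $\lceil\sqrt n\rceil$ nearest neighbors of $0$. Then \ref{b1} and \ref{b2} hold. Define $\rho(\by;\nu)$ as $\I(y_2=0)$ times the halfspace depth of $y_1$ in the first marginal of $\nu$. Lemma~\ref{lem1} and Theorem~\ref{thm1} with $p=1$ give the two convergence hypotheses of Theorem~\ref{thm2}. Under $\mu$, the depth is uniformly distributed on $[0,1/2]$, so \ref{b4} and \ref{b5} hold. But almost surely every $\bY_i$ has sample depth zero. Hence $\alpha_n(r)=0$ and $D_n(\alpha_n(r))=\R^2$, whereas $D(\alpha(r)-\epsilon)$ is a line segment for small $\epsilon$.

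\section{Proofs and mathematical details} \label{sec:5}
Besides the portmanteau and continuous mapping theorems, we use three textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \citep{hoef}. If $\xi_1,\ldots,\xi_n$ are independent and $|\xi_i|\le c_i$, then $\PP[|\sum_i(\xi_i-\E\xi_i)|>\eta]\le2\exp(-\eta^2/(2\sum_ic_i^2))$ for $\eta>0$.
\item \emph{Slutsky's lemma}. If $\bZ_n\to\bZ$ in distribution and $\bu_n\to\bu$ are constants, then $(\bZ_n,\bu_n)\to(\bZ,\bu)$ in distribution.
\item \emph{P\'olya's lemma}. If distribution functions on $\R$ converge pointwise to a continuous distribution function, then they converge uniformly.
\end{itemize}

For a real random variable $T$ with law $Q$, define the \emph{profile} $\varphi_Q:\R\to[-1,1]$ by
\[
\varphi_Q(a)=
\begin{cases}
\PP[T\ge a] & \text{for the halfspace depth},\\[2pt]
\E[\sgn(a-T)] & \text{for the spatial depth},\\[2pt]
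\big[1+|a-m(Q)|/s(Q)\big]^{-1} & \text{for the projection depth},
\end{cases}
\]
where $\sgn(0)=0$. Theorem~\ref{thm1} rests on the next three lemmas, of which only the first involves the sample. The other two hold for each of the three depths with its profile.

\begin{lemma} \label{lem1}
Under \ref{b1} and \ref{b2}, $\mu_n\wto\mu$ almost surely.
\end{lemma}

\begin{lemma} \label{lem2}
For all probability measures $\nu$ and $\lambda$ on $\R^p$,
\[
\sup_{\by\in\R^p}|\rho(\by;\nu)-\rho(\by;\lambda)|\le\sup_{\|\bu\|=1}\|\varphi_{\nu^{\bu}}-\varphi_{\lambda^{\bu}}\|_\infty .
\]
\end{lemma}

\begin{lemma} \label{lem3}
If $Q_n\wto Q$ on $\R$ and $Q$ is regular, then $\|\varphi_{Q_n}-\varphi_Q\|_\infty\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm1}]
\textit{Proof of (a):}
Suppose the convergence is not uniform. By Lemma~\ref{lem2}, there are $\eta>0$ and, along a subsequence, unit vectors $\bu_n$ such that the laws $Q_n=\nu_n^{\bu_n}$ and $Q_n'=\mu^{\bu_n}$ satisfy $\|\varphi_{Q_n}-\varphi_{Q_n'}\|_\infty>\eta$. Pass to a further subsequence along which $\bu_n\to\bu$. By Slutsky's lemma and the continuity of the inner product, both $Q_n$ and $Q_n'$ converge weakly to $Q=\mu^{\bu}$, which is regular by \ref{b3}. By Lemma~\ref{lem3}, both $\varphi_{Q_n}$ and $\varphi_{Q_n'}$ converge uniformly to $\varphi_Q$. This is a contradiction.

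\textit{Proof of (b):}
By Lemma~\ref{lem1}, part (a) applies with $\nu_n=\mu_n$ on almost every sample path. Convergence in probability follows.\footnote{Measurability of the supremum plays no role. By (a), the set where it exceeds $\eta$ lies in the event that the Prokhorov distance between $\mu_n$ and $\mu$ exceeds some $\delta(\eta)>0$, and the probability of that event tends to zero.}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
\textit{Proof of (a):}
If $\rho(\cdot\,;\mu)$ is continuous, it equals $\beta$ on the boundary of $D(\beta)$, so this boundary is $\mu$-null by \ref{b4}. This justifies the remark in the statement.

Write $\alpha=\alpha(r)$ and $\eta=\epsilon/3$. By \ref{b4} and \ref{b5}, the function $\beta\mapsto\mu(D(\beta))$ decreases continuously and strictly from $1$ to $0$ on $[0,\rho^*]$. Thus $0<\alpha<\rho^*$ and $\mu(D(\alpha+\eta))<r<\mu(D(\alpha-\eta))$. By the hypotheses and the portmanteau theorem, with probability tending to one,
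\[
\mu_n(D(\alpha+\eta))<r<\mu_n(D(\alpha-\eta))
\quad\text{and}\quad
\sup_{\by}|\rho(\by;\mu_n)-\rho(\by;\mu)|\le\eta .
\]
On this event, $D(\beta+\eta)\subseteq D_n(\beta)\subseteq D(\beta-\eta)$ for every $\beta$. Taking $\beta=\alpha\pm2\eta$ gives $\mu_n(D_n(\alpha+2\eta))<r<\mu_n(D_n(\alpha-2\eta))$, and so $|\alpha_n(r)-\alpha|\le2\eta$. Taking $\beta=\alpha_n(r)$ now gives $D(\alpha+3\eta)\subseteq D_n(\alpha_n(r))\subseteq D(\alpha-3\eta)$.

\textit{Proof of (b):}
By \ref{b6}, part (a) applies, and $D(\beta)$ is compact for $\beta>0$. Fix $\delta>0$, and let $\epsilon\in(0,\alpha)$ decrease to $0$. The compact sets $D(\alpha-\epsilon)\setminus D(\alpha)^\delta$ decrease to the empty set. The open sets $D(\alpha+\epsilon)^\delta$ increase, and by \ref{b7} they cover the compact set $D(\alpha)$. Hence, for some $\epsilon>0$,
\[
D(\alpha-\epsilon)\subseteq D(\alpha)^\delta\quad\text{and}\quad D(\alpha)\subseteq D(\alpha+\epsilon)^\delta .
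\]
For this $\epsilon$, the event in \eqref{eq:sandwich} implies $d_H(D_n(\alpha_n(r)),D(\alpha))\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In view of Lemma~\ref{lem1} and the two theorems, it suffices to show that $\rho(\cdot\,;\mu)$ is continuous. Let $\bZ$ have law $\mu$, let $\bh_n\to\mathbf 0$, and let $\nu_n$ be the law of $\bZ-\bh_n$. The definitions and the uniqueness of the medians give $\rho(\by+\bh_n;\mu)=\rho(\by;\nu_n)$, and this tends to $\rho(\by;\mu)$ by Theorem~\ref{thm1}(a).
\end{proof}

\appendix

\section{Proofs of the lemmas} \label{app}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Let $g:\R^p\to[-1,1]$ be continuous, and put $G(\bz)=\int g\,\mathrm d\mu(\cdot\,|\,\bz)$. For every $\delta>0$,
\begin{align*}
\left|\int g\,\mathrm d\mu_n-\int g\,\mathrm d\mu\right|
&\le\left|\sum_{i=1}^nW_{i,n}\big(g(\bY_i)-G(\bX_i)\big)\right|\\
&\quad+2\sum_{i=1}^nW_{i,n}\I(d(\bx,\bX_i)\ge\delta)+\sup_{d(\bx,\bz)<\delta}|G(\bz)-G(\bx)| .
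\end{align*}
Given $\bX_1,\bX_2,\ldots$, the weights are constants and the $g(\bY_i)$ are independent with means $G(\bX_i)$. By Hoeffding's inequality, the first term on the right exceeds $\eta$ with conditional probability at most $2\exp(-\eta^2/(2\sum_iW_{i,n}^2))$. By \ref{b1}, this bound is almost surely below $2n^{-2}$ for all large $n$. The Borel--Cantelli lemma, applied conditionally, shows that the first term tends to zero almost surely. The second term does so by \ref{b1}, and the third tends to zero with $\delta$ by \ref{b2}.

So $\int g\,\mathrm d\mu_n\asto\int g\,\mathrm d\mu$. Outside one null set, this holds for all $g$ in a countable uniformly dense subset of the compactly supported continuous functions bounded by one, and hence for all such functions. Since $\mu_n$ and $\mu$ are probability measures, this is weak convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
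For the halfspace and the projection depths, the definitions say that
\[
\rho(\by;\nu)=\inf_{\|\bu\|=1}\varphi_{\nu^{\bu}}(\bu^t\by),
\]
and the infima of two functions differ by at most their uniform distance.

For the spatial depth, let $\bU=(U_1,\ldots,U_p)^t$ be uniform on the unit sphere, and put $\kappa=\E|U_1|>0$. Then
\begin{equation} \label{eq:sign}
S(\bw)=\kappa^{-1}\,\E[\bU\sgn(\bU^t\bw)]\quad\text{for all }\bw\in\R^p .
\end{equation}
Indeed, both sides vanish at $\bw=\mathbf 0$. Otherwise, by scaling and rotation we may take $\bw=(1,0,\ldots,0)^t$, and $\E[U_j\sgn(U_1)]$ equals $\kappa$ for $j=1$ and, by symmetry, $0$ for $j>1$. Put $\bw=\by-\bv$ in \eqref{eq:sign} and integrate with respect to $\nu(\mathrm d\bv)$. Fubini's theorem gives
\[
\rho_{\mathrm S}(\by;\nu)=1-\kappa^{-1}\big\|\E[\bU\,\varphi_{\nu^{\bU}}(\bU^t\by)]\big\| .
\]
Therefore, with $\psi(\bu)=\varphi_{\nu^{\bu}}(\bu^t\by)-\varphi_{\lambda^{\bu}}(\bu^t\by)$,
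\[
|\rho_{\mathrm S}(\by;\nu)-\rho_{\mathrm S}(\by;\lambda)|
\le\kappa^{-1}\sup_{\|\be\|=1}\E[(\be^t\bU)\,\psi(\bU)]
\le\sup_{\|\bu\|=1}|\psi(\bu)| ,
\]
because $\E|\be^t\bU|=\kappa$ for every unit vector $\be$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem3}]
Let $T_n$ and $T$ have laws $Q_n$ and $Q$, and distribution functions $F_n$ and $F$. By P\'olya's lemma, $F_n\to F$ uniformly, and so the left limits converge uniformly too. The halfspace and the spatial profiles of $Q_n$ are $1-F_n(a-)$ and $F_n(a-)+F_n(a)-1$. This settles these two cases.

For the projection depth, write $m_n,s_n,m,s$ for $m(Q_n),s(Q_n),m(Q),s(Q)$. Let $\eta>0$. Since $F$ is continuous and $m$ is the only median, $F(m-\eta)<1/2<F(m+\eta)$. The same inequalities hold for $F_n$ when $n$ is large, and they force $|m_n-m|\le\eta$. Thus $m_n\to m$. By Slutsky's lemma, $|T_n-m_n|\to|T-m|$ in distribution. The limit has no atoms and a unique median, so the same argument gives $s_n\to s$. Also $s>0$, since $\PP[T=m]=0$. For $n$ so large that $s_n>0$ and any $a\in\R$, put $b_n=|a-m_n|$ and $b=|a-m|$. Then $|b-b_n|\le|m_n-m|$, and
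\begin{align*}
|\varphi_{Q_n}(a)-\varphi_Q(a)|
&=\left|\frac{s_n}{s_n+b_n}-\frac{s}{s+b}\right|
=\frac{|s_n(b-b_n)+b_n(s_n-s)|}{(s_n+b_n)(s+b)}\\
&\le\frac{\max\{|m_n-m|,\,|s_n-s|\}}{s}.
\end{align*}
The last bound does not depend on $a$, and it tends to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Billingsley and Tops{\o}e(1967)]{bt}
Billingsley, P. and Tops{\o}e, F. (1967). Uniformity in weak convergence. \emph{Z. Wahrsch. Verw. Gebiete}, 7, 1--16.

\bibitem[Bo{\v{c}}inec et~al.(2025)]{bny}
Bo\v{c}inec, F., Nagy, S. and Yeon, H. (2025). Projection depth for functional data: Theoretical properties. arXiv:2512.20452.

\bibitem[Chowdhury and Chaudhuri(2017)]{cc}
Chowdhury, J. and Chaudhuri, P. (2017). Depth based inference on conditional distribution with infinite dimensional data. arXiv:1707.06578. Numbering refers to the version with this title.

\bibitem[Donoho and Gasko(1992)]{dg}
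Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. \emph{Ann. Statist.}, 20, 1803--1827.

\bibitem[Dyckerhoff(2016)]{dyck}
Dyckerhoff, R. (2016). Convergence of depths and depth-trimmed regions. arXiv:1611.08721.

\bibitem[Gnettner et~al.(2026)]{gyk}
Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

\bibitem[He and Wang(1997)]{hw}
He, X. and Wang, G. (1997). Convergence of depth contours for multivariate datasets. \emph{Ann. Statist.}, 25, 495--504.

\bibitem[Hoeffding(1963)]{hoef}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 13--30.

\bibitem[Koltchinskii(1997)]{kolt}
Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. \emph{Ann. Statist.}, 25, 435--477.

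\bibitem[Molchanov and Nagy(2026)]{mn}
Molchanov, I. and Nagy, S. (2026). Depth based on translates of a convex body: geometry, floating bodies, and empirical theory. arXiv:2610.26108.

\bibitem[Nagy et~al.(2016)]{ngoh}
Nagy, S., Gijbels, I., Omelka, M. and Hlubinka, D. (2016). Integrated depth for functional data: statistical properties and consistency. \emph{ESAIM Probab. Stat.}, 20, 95--130.

\bibitem[Plan and Vershynin(2013)]{pv}
Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Trans. Inform. Theory}, 59, 482--494.

\bibitem[Ranga Rao(1962)]{rao}
Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33, 659--680.

\bibitem[Serfling(2002)]{serfling}
Serfling, R. (2002). A depth function and a scale curve based on spatial quantiles. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 25--38. Birkh\"auser, Basel.

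\bibitem[Tukey(1975)]{tukey}
Tukey, J. W. (1975). Mathematics and the picturing of data. In \emph{Proceedings of the International Congress of Mathematicians}, Vol.~2, 523--531.

\bibitem[Varadarajan(1958)]{vara}
Varadarajan, V. S. (1958). On the convergence of sample probability distributions. \emph{Sankhy\=a}, 19, 23--26.

\bibitem[Vardi and Zhang(2000)]{vz}
Vardi, Y. and Zhang, C.-H. (2000). The multivariate $L_1$-median and associated data depth. \emph{Proc. Natl. Acad. Sci. USA}, 97, 1423--1426.

\bibitem[Zuo(2003)]{zuo03}
Zuo, Y. (2003). Projection-based depth functions and associated medians. \emph{Ann. Statist.}, 31, 1460--1490.

\bibitem[Zuo(2006)]{zuo06}
Zuo, Y. (2006). Multidimensional trimming based on projection depth. \emph{Ann. Statist.}, 34, 2211--2251.

\bibitem[Zuo and Serfling(2000)]{zs}
Zuo, Y. and Serfling, R. (2000). Structural properties and convergence results for contours of sample statistical depth functions. \emph{Ann. Statist.}, 28, 483--499.

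\end{thebibliography}

\end{document}
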